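# A Short Proof that Winner Determination in Discount Auctions is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discount auction, each supplier quotes a cost for every item, together with a discount rate that depends on how many items the supplier wins. Kameshwaran, Benyoucef, and Xie proved that finding a cheapest allocation is NP-hard by simulating weighted set cover. We give a shorter proof, adapting a pricing device known from related purchasing models. It uses two finite costs and one common offer: half price on three or more items. The allocations within budget are then precisely the exact covers of a given system of triples. If the discount threshold may depend on the input, the same bids encode satisfiability directly, and no covering or matching problem is needed.

*Key words:* Discount auctions, winner determination, NP-hardness, exact cover, satisfiability.

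## 1. Introduction

A buyer who needs several different items can often pay less by concentrating the order on a few suppliers. Discount auctions [6] let suppliers express this incentive with a list of item costs and a discount on the number of items sold. Without discounts, the buyer simply takes the lowest quote for each item. With them, the *winner determination problem* (WDP) is NP-hard, as shown by Kameshwaran, Benyoucef, and Xie [7], [8, Theorem 1].

Their proof, the only one we know that is stated for this model, starts from weighted set cover and has three steps. Infinite costs confine each supplier to one set. The discount $1-1/i$ on $i$ items makes a winning supplier's bill equal to the weight of that set. Finally, an overlapping cover is trimmed to a partition without raising the cost. The proof below replaces these steps with one observation: if each of $M$ items costs at least 1, then a budget of $M$ is met only when each costs exactly 1.

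This way of forcing an exact cover is not ours. The closest work is that of Goossens, Maas, Spieksma, and van de Klundert [5] on the more general problem of procurement under total quantity discounts. As we recall their reduction, it starts from three-dimensional matching, with one supplier per triple and a price break at three units. For discounts triggered by the amount spent, Blazewicz et al. [1] proved hardness with three products per shop, and Bulteau et al. [2, Appendix A] used a tight budget per item to force an exact cover. Our main proof carries this device over to discount auctions. It simplifies the proof in [8], but it is the same in idea as these arguments for other models. What we add to them is a short counting argument that removes the reliance on the hardness of three-dimensional matching or exact cover.

Section 2 describes the model and gives the complete proof. Section 3 gives the counting argument, which Section 2 does not need. Section 4 concludes.

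## 2. Discount auctions

There is a set $G$ of $M$ indivisible items, and there are $N$ suppliers. Supplier $j$ quotes a cost $Q_j^m>0$ for each item $m$, and discounts $0\le\theta_j^1\le\dots\le\theta_j^M\le 1$. The rate $\theta_j^i$ applies to the whole order when $j$ supplies $i$ items. The data are rational, except that an infinite cost may mark an item that the supplier cannot supply.

An *allocation* is a list of pairwise disjoint bundles $B_1,\dots,B_N$ with union $G$. Supplier $j$ *wins* if $B_j\neq\emptyset$. The *effective cost* of an item $m\in B_j$ is

$$\bigl(1-\theta_j^{|B_j|}\bigr)\,Q_j^m. \tag{1}$$

The cost of the allocation is the sum of the $M$ effective costs. The WDP asks for an allocation of least cost.

**Theorem 1.** *Winner determination in discount auctions is NP-hard, and its decision version is NP-complete. This holds even if every quoted cost is 2 or 4, and every supplier's only discount is one half on orders of three or more items.*

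**PROOF.** We reduce exact cover by 3-sets, which is NP-complete [4, Section 3.1.2], to the decision version of the WDP.

**Definition 1. [DAuc]**

INSTANCE: A discount auction and a rational budget $K$.

QUESTION: Is there an allocation of cost at most $K$?

**Definition 2. [X3C]**

INSTANCE: A finite set $G$ and three-element subsets $S_1,\dots,S_N$ of $G$.

QUESTION: Do some of these subsets form a partition of $G$?

[DAuc] belongs to NP, with the allocation as certificate. Given an instance of [X3C], take $G$ as the set of items and create one supplier $j$ for each $S_j$. The following data can be written down in polynomial time:

- $Q_j^m=2$ if $m\in S_j$, and $Q_j^m=4$ otherwise;
- $\theta_j^i=1/2$ if $i\ge 3$, and $\theta_j^i=0$ otherwise;
- $K=M=|G|$.

By (1), an item $m\in B_j$ has effective cost 1 if $m\in S_j$ and $|B_j|\ge3$, and at least 2 in every other case. There are $M$ items, so an allocation costs at most $M$ if and only if

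$$B_j\subseteq S_j\quad\text{and}\quad |B_j|\ge 3\qquad\text{for every winner } j. \tag{2}$$

Since $|S_j|=3$, condition (2) says that $B_j=S_j$ for every winner. The allocations within budget are therefore exactly the partitions of $G$ into given triples. ∎

All numbers in this reduction are constants, apart from $K=M$. Hence the hardness holds in the strong sense.

## 3. A direct reduction from satisfiability

Starting from [X3C] assumes no more than the textbook route to set cover, whose hardness is derived from [X3C] in [4, Section 3.2.1]. Still, the standard hardness proof for [X3C] goes through the gadget construction for three-dimensional matching. That construction can be avoided by moving the discount threshold.

The derivation of (2) used neither the size of the sets $S_j$ nor the value 3. So for arbitrary sets $S_j\subseteq G$, with the half-price offer starting at $t$ items, an allocation costs at most $M$ if and only if

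$$B_j\subseteq S_j\quad\text{and}\quad |B_j|\ge t\qquad\text{for every winner } j. \tag{3}$$

**Proposition 1.** *Satisfiability of formulas in conjunctive normal form reduces in polynomial time to [DAuc] with costs 2 and 4 and a common half-price threshold $t$, where $t$ is one more than the number of clauses.*

**PROOF.** Let the formula have $c$ clauses, and put $t=c+1$. Use the bids above and the budget $K=M$, with the following items and sets:

- The items are the $c$ clauses, together with $t$ tokens for each variable.
- The suppliers are the literals $x$ and $\bar x$, for each variable $x$.
- The set $S_\ell$ consists of the clauses containing the literal $\ell$ and the tokens of its variable.

With $n$ variables there are $c+nt$ items and $2n$ suppliers, so the construction takes polynomial time.

($\Leftarrow$) Suppose that an allocation satisfies (3). For each variable $x$ we have $|S_x\cup S_{\bar x}|\le t+c<2t$, so $x$ and $\bar x$ cannot both win. Hence some truth assignment makes every winning literal true. Each clause lies in some $B_\ell\subseteq S_\ell$, so it contains a winning literal and is satisfied.

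($\Rightarrow$) Given a satisfying assignment, buy the tokens of each variable from its true literal, and buy each clause from one of its true literals. This allocation satisfies (3). ∎

Thus the NP-hardness of the WDP also follows from Cook's theorem alone, which states that satisfiability of such formulas is NP-complete [3], [4, Section 2.6].

## 4. Conclusions

Two item costs and one shared price break suffice to make winner determination NP-hard. The proof needs no weights, no infinite costs, no discount tuned to each order size, and no conversion of covers into partitions. The reduction in [8] retains one advantage: it preserves the optimal value, so it also transfers approximation lower bounds from set cover. Such bounds are not part of the theorem in [8], and we do not prove them here.

## References

[1] J. Blazewicz, P. Bouvry, M. Y. Kovalyov, and J. Musial. Internet shopping with price sensitive discounts. *4OR*, 12:35–48, 2014.

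[2] L. Bulteau, D. Hermelin, A. Labarre, and S. Vialette. The clever shopper problem. arXiv:1802.07944, 2018.

[3] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, pages 151–158, 1971.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[5] D. R. Goossens, A. J. T. Maas, F. C. R. Spieksma, and J. J. van de Klundert. Exact algorithms for procurement problems under a total quantity discount structure. *European Journal of Operational Research*, 178:603–626, 2007.

[6] S. Kameshwaran, L. Benyoucef, and X. Xie. Discount auctions for procuring heterogeneous items. In *Proceedings of the International Conference on Electronic Commerce (ICEC 2005)*. ACM, 2005.

[7] S. Kameshwaran, L. Benyoucef, and X. Xie. Winner determination in discount auctions. In *Internet and Network Economics (WINE 2005)*, Lecture Notes in Computer Science 3828. Springer, 2005.

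[8] S. Kameshwaran, L. Benyoucef, and X. Xie. Branch-and-cut algorithms for winner determination in discount auctions. *Algorithmic Operations Research*, 2(2), 2007.
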